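\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sparse Deep Networks Are Incompressible:\\ Exact Structure Recovery at Nearly Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of structure selection for sparse deep neural networks assumes that networks which fit the data have the true wiring. We prove a result of this kind for tanh networks of fixed depth and bounded degree with separated parameters. If such a network has $r$ connections, every network of the same depth that approximates it to a small polynomial accuracy has at least $r$ connections. One with $r+k$ connections is the true network after $O(k)$ edits. The competitor may have arbitrary degrees and polynomially large weights, and no genericity is assumed. It follows that the mixture Gaussian posterior selects the exact structure, and is Gaussian up to symmetry, for networks with up to $n^{1-\varepsilon}$ connections. The exponent is optimal, and the posterior can be sampled in polynomial time. The biases must be exempt from selection: if they receive the same prior as the weights, structure selection already fails at polylogarithmic size.
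\end{abstract}

\section{Introduction}

Pruning makes a deep neural network (DNN) smaller, and the surviving connections are often read as a description of how the response depends on the inputs. This reading is justified only if the data determine the wiring. Two questions therefore arise: (i) can a sparse DNN be approximated by a different network that is at least as sparse? and (ii) if not, how large a network can be recovered exactly from $n$ noisy observations, and at what computational cost?

On the Bayesian side, Polson and Ro\v{c}kov\'a (2018) and Sun, Song and Liang (2021) established posterior consistency for sparse DNNs. The latter paper allows the number $r$ of connections to grow almost as $n^{1-\varepsilon}$. Its theorem on structure selection, however, rests on an identifiability condition, B.1, which requires that posterior draws close to the true distribution have the true structure. Its Laplace approximation requires $r^4/n\to0$ and further assumptions on the posterior. Sun, Xiong and Liang (2021) also assume B.1 and obtain asymptotic normality for $r\lesssim n^{1/12}$. Dinh and Ho (2020) select the input variables of a network of fixed size. For linear regression, a complete theory is given by Castillo, Schmidt-Hieber and van der Vaart (2015).

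On the side of identifiability, Sussmann (1992), Fefferman (1994) and Vla\v{c}i\'c and B\"olcskei (2021) showed that an irreducible tanh network is determined by its function. Fukumizu (1996), for one hidden layer, and Grohs and Tr\"odler (2026), for any depth, proved that the parametrization has full rank. The latter authors deduce stability on compact parameter sets of a fixed architecture. These results do not answer question (i). Here the size grows, the competitor may have any wiring, and limits of networks with large weights need not be networks (Petersen, Raslan and Voigtlaender, 2021). Lower bounds on connectivity, such as those of B\"olcskei et al.\ (2019), give the order of growth for the worst function in a class. Structure selection needs a bound for one given function, exact to the last connection. On the computational side, recovery guarantees cover random generative networks (Arora et al., 2014), the first layer of a deep network (Sedghi and Anandkumar, 2014), and sparse shallow networks (Fridovich-Keil and Pilanci, 2025).

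This paper answers both questions for tanh networks of bounded degree. The main result is deterministic: such a network is its own unique sparsest approximation, and this property is stable. We use it to prove exact structure selection and the Laplace approximation for $r$ up to $n^{1-\varepsilon}$, under a prior that puts no constraint on degrees or weights. We also show that B.1 is false in general when biases are subject to selection, and we give a polynomial-time algorithm for the structure and for the posterior.

Section 2 states the theory, Section 3 treats computation, and Section 4 discusses limitations. All proofs are in the supplementary material.

\section{Incompressible Sparse DNNs: Theory}

\subsection{Sparse DNNs of Bounded Degree}

Consider a network with $p$ inputs, $H\ge1$ hidden layers of widths $L_1,\dots,L_H$, and an output node $o$. An input $i$ has value $y_i=x_i$. For a hidden unit $v$, and for the output,
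\[
z_v=b_v+\sum_u w_{uv}y_u,\qquad y_v=\tanh z_v,\qquad \mu_\beta(x)=b_o+\sum_j w_{jo}y_j ,
\]
where each sum runs over the preceding layer. The vector $\beta=(w,b)$ has $K$ entries. A \emph{connection} is a nonzero weight, and $|\beta|$ is the number of connections. The group $\mG$ of permutations within hidden layers and sign changes of hidden units leaves $\mu_\beta$ unchanged.

Let $\beta^*$ be the true network, $\mu^*=\mu_{\beta^*}$ and $r=|\beta^*|\geq1$. A node is \emph{true} if it is incident with a connection of $\beta^*$. The depth $H$ and the constants $d\ge1$ and $0<\delta\le1$ are fixed.

\begin{enumerate}
\item[A.1] The input $x$ is uniform on $\Omega=[-1,1]^p$.
\item[A.2] The true network satisfies:
\begin{itemize}
\item[A.2.1] Every true hidden unit has between $1$ and $d$ incoming connections and between $1$ and $d$ outgoing connections. Every input has at most $d$ outgoing connections.
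\item[A.2.2] $\|\beta^*\|_\infty\le1/\delta$, and every connection has absolute value at least $\delta$.
\item[A.2.3] For distinct true units $v,v'$ of a hidden layer, $\|(b^*_v,w^*_{\cdot v})\pm(b^*_{v'},w^*_{\cdot v'})\|_\infty\ge\delta$.
\end{itemize}
\end{enumerate}

Apart from A.2.1 the wiring is arbitrary, and the output may have any number of parents. Conditions A.2.2 and A.2.3 play the role of the beta-min condition in regression: they exclude connections that nearly vanish and units that nearly coincide.

\subsection{Incompressibility}

Fix $\eta>0$, sufficiently small in terms of $H,d,\delta$. The \emph{true coordinates} are the connections of $\beta^*$ and the biases of the true hidden units. A connection of $\beta$ is \emph{false} if it is absent from $\beta^*$. A \emph{defect} of $\beta$ is a false connection, or a true coordinate at which $\beta$ and $\beta^*$ differ by more than $\eta$. Let $\df(\beta)$ be the smallest number of defects of $\nu\beta$ over $\nu\in\mG$. Thus $\df(\beta)=0$ means that $\beta$ has, up to symmetry, the true wiring and nearly the true weights.

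\begin{theorem}[Incompressibility]\label{rigid}
Assume A.1 and A.2. There is a constant $C=C(H,d)$, and for every $C_0\ge1$ a constant $\varpi_0=\varpi_0(H,d,\delta,\eta,C_0)>0$, with the following property. Let $\varpi\le\varpi_0$, and let $\beta$ be any network with $H$ hidden layers such that
\[
|\beta|\le\varpi^{-C_0},\qquad \|\beta\|_\infty\le\varpi^{-C_0},\qquad P\{|\mu_\beta(x)-\mu^*(x)|\le\varpi\}\ge3/4 .
\]
Then
\begin{equation}\label{main}
\df(\beta)\le C\,(|\beta|-r).
\end{equation}
In particular $|\beta|\ge r$, and equality forces $\df(\beta)=0$.
\end{theorem}

\begin{remark}
The constants do not depend on $r$, $p$ or the widths. For large $r$, an accuracy such as $\varpi=r^{-0.01}$ already prevents a network with polynomially bounded weights from saving a single connection. Sun, Song and Liang (2021) define the true DNN as a sparsest network within a given $L^2$ distance of the regression function. If $\beta^*$ lies within that distance, the distance is polynomially small, and size is measured by $|\beta|$, then the theorem shows that this definition returns the wiring of $\beta^*$.
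\end{remark}

\begin{remark}
A competitor has two ways to economize. It can use large weights and cancellation. We treat this by expanding the network in generalized power series and following its poles, an algebraic form of the method of Fefferman (1994). It can also route many signals through a few units of high degree and share the work. We freeze these units by a Fourier expansion. Freezing costs a polynomial factor for each such unit, while each missing part of the true network gains a polynomial factor in an oscillatory integral. Isolating a few shared gates goes back to Valiant (1977), and the product bound is in the spirit of the discrepancy method (Babai, Nisan and Szegedy, 1992).
\end{remark}

\subsection{Consistency of Structure Selection}

The data $D_n$ consist of $n$ independent pairs $Y_m=\mu^*(X_m)+\xi_m$, where $X_m$ satisfies A.1 and $\xi_m\sim N(0,1)$ is independent of $X_m$. The prior is independent across coordinates:
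\begin{equation}\label{prior}
\gamma_{uv}\sim\mathrm{Bernoulli}(\lambda),\quad
w_{uv}\mid\gamma_{uv}\sim\gamma_{uv}N(0,\sigma_1^2)+(1-\gamma_{uv})N(0,\sigma_0^2),\quad
b_v\sim N(0,\sigma_1^2).
\end{equation}
This is the mixture Gaussian prior of Sun, Song and Liang (2021), except that the biases always come from the slab. Write $\Pi$ for the prior, $\gamma^*$ for the true structure, and $\ell=\log(nK)$. The true network and the widths may change with $n$.

\begin{enumerate}
\item[A.3] $r\ell\le n^{1-\varepsilon}$ for a constant $\varepsilon\in(0,1)$. The slab scale $\sigma_1>0$ is fixed, $\lambda=(nK)^{-\tau}$ and $0\le\sigma_0\le(nK)^{-\tau}$, where the constant $\tau$ is sufficiently large in terms of $H,d,\delta,\varepsilon,\sigma_1$.
\end{enumerate}

Parametrize the networks with structure $\gamma^*$ by the vector $\theta\in\mR^q$ consisting of the true coordinates and of $\theta_0=\E\mu_\beta(x)$, which replaces $b_o$. Let $\dot\mu$ be the matrix with rows $\nabla_\theta\mu_{\theta^*}(X_m)$. The \emph{oracle law} $\Pi^{\rm or}$ is obtained by setting $\gamma=\gamma^*$, drawing
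\begin{equation}\label{oracle}
\theta\sim N\big(\hat\theta,(\dot\mu^T\dot\mu)^{-1}\big),\qquad \hat\theta=\theta^*+(\dot\mu^T\dot\mu)^{-1}\dot\mu^T\xi ,
\end{equation}
drawing all other coordinates from the prior given $\gamma^*$, and applying a uniformly random $\nu\in\mG$.

\begin{theorem}[Exact selection and Laplace approximation]\label{select}
Under A.1--A.3, as $n\to\infty$,
\begin{itemize}
\item[(i)] $\Pi(\gamma\in\mG\gamma^*\mid D_n)\to1$ in probability;
\item[(ii)] $\|\Pi(\cdot\mid D_n)-\Pi^{\rm or}\|_{TV}\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
When each draw is aligned with $\beta^*$, part (i) gives Condition B.1 and the uniform consistency of the marginal inclusion probabilities. The selected inputs are exactly those on which $\mu^*$ depends (Lemma \ref{block}). Both $p$ and the widths may be exponential in a power of $n$.
\end{remark}

\begin{remark}
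General results on Laplace approximation in total variation require $q^2\ll n$ (Katsevich, 2023). Part (ii) goes further because each parameter interacts nonlinearly with only a bounded number of others.
\end{remark}

\begin{remark}
The exponent one is optimal. Let $\beta^*$ consist of $m$ disjoint paths with unit weights and zero biases, starting from an unknown set of $m$ inputs, with $p\ge m^2$. The sample carries at most $\frac n2\log(1+m)$ nats about this set, whose entropy is at least $m\log m$. By Fano's inequality, exact recovery requires $r=O(n)$.
\end{remark}

\subsection{Failure When Biases Are Selected}

The treatment of the biases in (\ref{prior}) is necessary. Call a coordinate \emph{active} if its indicator equals one.

\begin{theorem}\label{fail}
Assume A.1--A.3, but give the biases the same mixture prior as the weights. Let $2\le h\le H$ and $L_{h-1}\ge n$. Then, for a constant $C'$, the posterior probability that layer $h$ has more than $C'(\ell+\log^2n)$ active biases tends to zero in probability.
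\end{theorem}

Suppose that $\beta^*$ has $m\gg\ell+\log^2n$ nonzero biases in layer $h$. Their average inclusion probability then tends to zero, however the units are aligned. So Condition B.1 and sure screening both fail for the structure that generated the data. The cause is entropy: one spurious constant unit gives each of the $m$ biases a second representation of the same size.

\section{Incompressible Sparse DNNs: Computation}

A \emph{top unit} is a unit of layer $H$. The \emph{cone} of a true top unit consists of that unit and its ancestors in $\beta^*$. The \emph{block} of an input $i$ is the subnetwork formed by the cones that contain $i$, with their output weights. It has bounded size, and it is empty if $i$ is not true. Write
\[
G_i=\sum_{j\text{ in the block of }i}w_{jo}y_j ,
\]
so that $\mu^*-G_i^*$ does not depend on $x_i$. Let $P_\alpha$ be the orthonormal products of Legendre polynomials, and let
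\[
c^{(i)}=\big(\E\,G_iP_\alpha:\ \alpha_i\ge1,\ |\alpha|\le M_1\big),
\]
with the constant $M_1$ of Lemma \ref{block}. For the true block these are also coefficients of $\mu^*$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{itemize}
\item[(i)] \emph{Moments.} For $1\le|\alpha|\le M_1$, let $\hat c_\alpha$ be the average of $(Y_{2m-1}-Y_{2m})P_\alpha(X_{2m-1})$.
\item[(ii)] \emph{Blocks.} For each $i$, search over all possible blocks of $i$ satisfying A.2, with parameters in a fixed fine net. Keep the one whose $c^{(i)}$ is closest to the estimate in the maximum norm.
\item[(iii)] \emph{Gluing.} From the first layer upward, merge units whose biases and incoming weights agree within $2\eta$ up to sign, and align their signs.
\item[(iv)] \emph{Refining.} Regress $Y$ on the $P_\alpha$ of degree at most $C\log n$ whose variables lie in a single cone. Refit each block to these coefficients, on a grid of mesh $1/n$ within $\eta$ of its current value. With the fitted constant term, this gives $\tilde\theta$.
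\item[(v)] \emph{Sampling.} Linearize $\mu_\theta$ at $\tilde\theta$ and draw $\theta$ from the normalized likelihood of the linear model. Draw the other coordinates from the prior given the structure, and apply a random symmetry.
\end{itemize}

\begin{theorem}\label{alg}
Assume A.1 and A.2.
\begin{itemize}
\item[(i)] If $r\le cn/\log(np)$ for a small constant $c$, steps (i)--(iii) return a network with $\df=0$, with probability tending to one. They use $(np)^{O(1)}$ operations.
\item[(ii)] Under A.3, the law of the output given $D_n$ differs from $\Pi(\cdot\mid D_n)$ by $o_P(1)$ in total variation. The algorithm uses $(nK)^{O(1)}$ real-arithmetic operations.
\end{itemize}
\end{theorem}

\section{Discussion}

For bounded-degree tanh networks, the wiring is determined by a coarse approximation of the function. The posterior finds it at nearly linear size and can be sampled efficiently.

The results have several limitations. The depth is known and fixed, the degree is fixed, and the constants come from compactness arguments, so they are not explicit. Algorithm 1 establishes polynomial complexity but is not meant for practice, and we prove nothing about stochastic gradient descent. The statistical theorems assume a uniform design and an exactly realizable regression function. Finally, the algorithm recovers the structure up to size $n/\log(np)$, whereas the analysis of the posterior stops at $n^{1-\varepsilon}$. A version of Theorem \ref{rigid} at constant accuracy would be the natural way to approach this gap.

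\newpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Section S1 states three lemmas on networks of bounded size. Sections S2--S4 prove the theorems. Section S5 proves the three lemmas and does not use Sections S2--S4. The constants $c,C$ depend only on $H,d,\delta,\eta,\varepsilon,\sigma_1$. Cones have bounded size, and each node other than $o$ lies in boundedly many of them.

\section{Three Local Lemmas}

\begin{lemma}\label{jet}
There is $M_0=M_0(H,d,\delta)$ with the following property. For $x\in\Omega$ write $[y]=(\partial^\alpha y(x))_{|\alpha|\le M_0}$, with the maximum norm. For distinct true nodes $u_1,\dots,u_m$ of one layer, with $m\le d+1$,
\[
\Big\|a_0[1]+\sum_l a_l[y^*_{u_l}]\Big\|\ge c(H,d,\delta)\|a\| .
\]
\end{lemma}

Let $\mathcal B_i$ be the set of true coordinates in the block of $i$.

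\begin{lemma}\label{block}
There is a constant $M_1$ such that:
\begin{itemize}
\item[(a)] $\|c^{(i)}(\theta)-c^{(i)}(\theta^*)\|\ge c\|(\theta-\theta^*)_{\mathcal B_i}\|$ whenever $\|(\theta-\theta^*)_{\mathcal B_i}\|_\infty\le2\eta$.
\item[(b)] If two blocks of $i$ satisfy A.2 and their vectors $c^{(i)}$ differ by at most $c$ in the maximum norm, then up to symmetry they have the same graph and parameters within $\eta$. Empty blocks are allowed.
\end{itemize}
\end{lemma}

A \emph{local model} is a network with at most $n_0$ nodes in layers $0,\dots,H$, together with a linear combination $\Psi=\sum a_{v'}y_{v'}$ of its nodes from all layers. Its parameters and the $a_{v'}$ are arbitrary real numbers. The model \emph{$\kappa$-matches} the block of $i$ at $x$ if there is a relation $v'\sim v$, between its nodes and nodes of the block in the same layer, such that:
\begin{itemize}
\item[M.1] If $v'\sim v$, then $[y_{v'}]$ is within $\kappa$ of $\pm[y_v^*]$. An input is related only to itself.
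\item[M.2] For every top unit $j$ of the block, there is $j'\sim j$ with $a_{j'}\ne0$. If $j'$ is the only unit related to $j$, then $|\pm a_{j'}-w^*_{jo}|\le\kappa$, with the sign of M.1.
\item[M.3] If $v'\sim v$ and $u$ is a parent of $v$, then $v'$ has a parent $u'\sim u$.
\end{itemize}

\begin{lemma}\label{local}
For all $n_0$ and $\kappa>0$ there is $M$ with the following property. Suppose that, for some $R\ge M$ and $x\in\Omega$,
\[
|\partial^\alpha z_{v'}(x)|\le R\quad(1\le|\alpha|\le M)\qquad\text{and}\qquad
|\partial^\alpha\partial_i(G_i^*-\Psi)(x)|\le R^{-M}\quad(|\alpha|\le M),
\]
the first bound holding for all hidden units $v'$ of the local model. Then the model $\kappa$-matches the block of $i$ at $x$.
\end{lemma}

\section{Proofs on Incompressibility}

\subsection{Two Geometric Facts}

Networks of bounded size and their derivatives are definable, uniformly in their parameters, in the real exponential field, which is o-minimal (Wilkie, 1996). Hence the sets considered below meet every line in boundedly many intervals. Their boundaries meet only a fraction $O(t)$ of the boxes in a grid of mesh $t$ (Yomdin and Comte, 2004). Both bounds are uniform in all parameters.

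For a smooth function $\phi$ in such a family, $t>0$ and $T>1$, we have
\begin{equation}\label{sub}
P\Big\{|\phi|\le t,\ \max_{|\alpha|\le M}|\partial^\alpha\phi|>Tt\Big\}=O(T^{-1/M}).
\end{equation}
Indeed, at a point of this set take $\alpha$ of least order with $|\partial^\alpha\phi|>T^{|\alpha|/M}t$, and write $\partial^\alpha=\partial_j\partial^{\alpha'}$. With $t'=T^{|\alpha'|/M}t$, we have $|\partial^{\alpha'}\phi|\le t'$ and $|\partial_j\partial^{\alpha'}\phi|>T^{1/M}t'$. On a line in direction $j$, these two conditions define boundedly many intervals, each of length at most $2T^{-1/M}$.

\subsection{Proof of Theorem \ref{rigid}}

Suppose that (\ref{main}), with the constant determined in Step 4, fails along a sequence with $\varpi\to0$. After applying a symmetry, $\beta$ has exactly $N=\df(\beta)$ defects. We have $N\ge1$, since $N=0$ implies $|\beta|=r$. Fix a small $\chi>0$. In this proof, $c',C'$ and $O(\cdot)$ may depend on $\chi$, $C_0$ and the sequence, but not on its index.

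\medskip\noindent\emph{Step 1: hubs.}
For a node $v\ne o$, let $f(v)$ be the number of false connections at $v$, so that $\sum f(v)\le2N$. Along a subsequence, $N^{-1}\sum_{f(v)\le\Delta}f(v)$ converges for each integer $\Delta$, and the limits increase to a number at most $2$. Hence, if $\Delta_\varpi\to\infty$ slowly enough,
\begin{equation}\label{ui}
\lim_{\Delta\to\infty}\limsup_{\varpi\to0}\frac1N\sum_{\Delta<f(v)\le\Delta_\varpi}f(v)=0 .
\end{equation}
Call $v$ a \emph{hub} if $f(v)>\Delta_\varpi$. The number of hubs is $k=o(N)$.

Let $\mathcal U$ be the undirected graph formed by the true connections and by the false connections that avoid the hubs, with $o$ removed. For every $\Delta$, a set of at most $tN$ nodes has at most
\[
(2d+\Delta)tN+\sum_{\Delta<f(v)\le\Delta_\varpi}f(v)
\]
neighbors in $\mathcal U$. By (\ref{ui}), this is eventually an arbitrarily small multiple of $N$ when $t$ is small. (This is the tightness argument of Benjamini, Lyons and Schramm, 2015.)

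At most $2N/\Delta_1$ nodes have $f(v)>\Delta_1$. Call an input \emph{tame} if its distance in $\mathcal U$ from all these nodes exceeds $4H$. Applying the neighborhood bound $4H$ times, we can fix $\Delta_1$ so that eventually all but $\chi N$ inputs are tame. Tame inputs are not hubs.

\medskip\noindent\emph{Step 2: freezing the hubs.}
Number the hubs $1,\dots,k$ in the order of their layers. For $\zeta\in\mR^k$, the \emph{frozen network} is obtained from $\beta$ by replacing the value of hub $l$ with the constant $\tanh\zeta_l$, or with $\zeta_l$ if the hub is an input. These constants are absorbed into the biases. Let $F(x;\zeta)$ be its output. Let $Z_l(x;\zeta)$ be the preactivation it sends to hub $l$, or the corresponding coordinate of $x$ for an input hub. Note that $Z_l$ does not depend on $\zeta_l,\dots,\zeta_k$.

The function $\psi(t)=(\sin\pi t/\pi t)^2$ satisfies $\sum_{m\in\mathbb Z}\psi(t-m)=1$. It is also the characteristic function of a probability law on $[-2\pi,2\pi]$. Put $t_0=\varpi^{C_1}$, with $C_1$ large in terms of $C_0$ and $H$. Summing over $\zeta_k,\dots,\zeta_1$ in turn shows that
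\[
p_x(\zeta)=\prod_{l\le k}\psi\big((Z_l(x;\zeta)-\zeta_l)/t_0\big)
\]
is a probability distribution on $(t_0\mathbb Z)^k$.

Except with $p_x$-probability $O(k\sqrt{t_0})=o(1)$, we have $|Z_l-\zeta_l|\le\sqrt{t_0}$ for all $l$. Each layer is $\varpi^{-2C_0}$-Lipschitz in the maximum norm. So on this event $|F(x;\zeta)-\mu_\beta(x)|\le\varpi^2$ and $\|\zeta\|_\infty\le\varpi^{-3C_0}$. The approximation hypothesis gives
\[
\big|\E e^{\ii(\mu^*-\mu_\beta)/\varpi}\big|\ge\tfrac34\cos1-\tfrac14>\tfrac18 .
\]
Therefore
\[
\Big|\sum_{\|\zeta\|_\infty\le\varpi^{-3C_0}}\E\, p_x(\zeta)\,e^{\ii(\mu^*(x)-F(x;\zeta))/\varpi}\Big|\ge\frac1{16}.
\]
The sum has at most $\varpi^{-C'k}$ terms. Writing each factor $\psi$ as a characteristic function, we find $\zeta$ and $\omega\in[-2\pi,2\pi]^k$ such that
\begin{equation}\label{osc}
\big|\E e^{\ii(\mu^*-\Psi)/\varpi}\big|\ge\varpi^{C'k}/16,\qquad
\Psi=F(\cdot\,;\zeta)-\frac{\varpi}{t_0}\sum_l\omega_lZ_l(\cdot\,;\zeta).
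\end{equation}
Fix this $\zeta$. Up to a constant, $\Psi$ is a linear combination of the inputs and of the units of the frozen network. The coefficient of a top unit that is not a hub is its output weight in $\beta$. All coefficients and parameters are at most $\varpi^{-C'}$ in absolute value.

\medskip\noindent\emph{Step 3: a point at which almost all blocks are matched.}
Call a cone \emph{intact} if it contains no hub, and no defect occurs among its biases, the weights entering its units, and its output weight. At most $CN$ cones are not intact. Choose one input from each of them, and let $I$ be the set of chosen inputs that are tame.

For $i\in I$, let $\Psi_i$ collect the terms of $\Psi$ that belong to $i$ and to its descendants in the frozen network. These nodes and their ancestors form a local model of size $O(1)$. The function $\Phi_i=G_i^*-\Psi_i$ depends only on the set $S_i$ of inputs within distance $2H$ of $i$ in $\mathcal U$. Each $S_i$ has size $O(1)$ and meets $O(1)$ of the others.

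Let $\kappa_1>0$ be a small constant, chosen in Step 4. Let $\mathcal M_i$ be the set of points at which the block of $i$ is $\kappa_1$-matched, and let $\mathcal N_i=\{|\partial_i\Phi_i|\ge\varpi^{1/2}\}$. Both sets are definable. We first show that
\begin{equation}\label{dich}
P(x\notin\mathcal M_i\cup\mathcal N_i)=O(\varpi^{c'}).
\end{equation}
Take $M$ from Lemma \ref{local} for the tolerance $\kappa_1/2$, and put $R=\varpi^{-1/(5M)}$. By (\ref{sub}), outside a set of probability $O(\varpi^{c'})$, a point $x\notin\mathcal N_i$ has two properties. First, the derivatives of $\partial_i\Phi_i$ up to order $M$ are at most $\varpi^{1/4}$. Second, for every unit with $|z_{v'}(x)|\le\sqrt R$, the derivatives of $z_{v'}$ up to order $M$ are at most $R/2$.

Replace each remaining unit by the constant $\operatorname{sign}z_{v'}(x)$. By induction over the layers, this changes every derivative of bounded order at $x$ by at most $\varpi^{-C'}e^{-\sqrt R}$, which is smaller than any power of $\varpi$. Lemma \ref{local} applies to the modified model. Hence $x\in\mathcal M_i$, which proves (\ref{dich}).

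We claim that some $x$ lies in $\mathcal M_i$ for all but at most $\chi N$ of the $i\in I$. Suppose not. Divide $\Omega$ into equal boxes with side of order $\varpi^{1/4}$. Call a box \emph{irregular for $i$} if it is contained in neither $\mathcal M_i$ nor $\mathcal N_i$. This event depends only on the coordinates in $S_i$. By (\ref{dich}) and the bound on boundaries, it has probability $O(\varpi^{c'})$.

Every box is either irregular for at least $\chi N/2$ indices, or contained in $\mathcal N_i$ for at least $\chi N/2$ indices. In either case we can choose $m=\lceil c'N\rceil$ of these indices with disjoint sets $S_i$. By independence, the boxes of the first kind have total probability at most
\[
\binom{|I|}{m}O(\varpi^{c'})^m=O(\varpi^{c'})^m .
\]
On a box of the second kind, fix all coordinates except the $m$ chosen ones. The average of $e^{\ii(\mu^*-\Psi)/\varpi}$ then factors into the averages of $e^{\ii\Phi_i/\varpi}$ over $x_i$. The function $\partial_i\Phi_i$ has boundedly many intervals of monotonicity in $x_i$. By van der Corput's first derivative test, each factor is $O(\varpi^{1/2}/\varpi^{1/4})$.

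Thus the left side of (\ref{osc}) is $O(\varpi^{c'})^m$. Since $m\ge1$ and $k=o(m)$, this is a contradiction, and the claim follows.

Fix a point $x$ as in the claim. Call a cone \emph{good} if it is intact or lies in a block matched at $x$. All but $C\chi N$ cones are good.

\medskip\noindent\emph{Step 4: counting connections.}
Let $\kappa>0$ be small in terms of $H,d,\delta$. A hidden unit $v'$ that is not a hub receives the \emph{label} $v$ if $v$ is a true unit of its layer and $[y_{v'}]$, computed in the frozen network at $x$, is within $\kappa$ of $\pm[y^*_v]$. By Lemma \ref{jet}, the label and the sign are unique. The output, and the true inputs that are not hubs, are labeled by themselves. Hubs have no label. If $\eta$ is small, each unit of an intact cone is labeled by itself, with sign $+$.

We use the following observation.
\begin{itemize}
\item[($*$)] Suppose that $v'$ has label $v$, and that its parents in $\beta$ have distinct labels, all of them parents of $v$. Suppose that the errors in these labels are at most $t\le\kappa$. Then, after sign changes, the bias and incoming weights of $v'$ are within $Ct$ of those of $v$.
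\end{itemize}
Here a missing parent has weight zero. To prove ($*$), note that $y_v^*$ is bounded away from $\pm1$, so $\|[z_{v'}]-[z_v^*]\|\le Ct$. Writing $b',w'$ for the parameters of $v'$, we get
\[
\Big\|(b'-b_v^*)[1]+\sum_u(w'_u-w^*_{uv})[y_u^*]\Big\|\le Ct(1+\|w'\|),
\]
and Lemma \ref{jet} gives the result. The constant in ($*$) does not depend on $\eta$. We choose $\kappa$ with $C\kappa<\delta$, and $\kappa_1\le\min(\kappa,\eta)$ with $C\kappa_1\le\eta$.

A true connection $(u,v)$ is \emph{covered} if $\beta$ has a connection whose ends are labeled $u$ and $v$. Designate one such connection for each covered $(u,v)$, and call all other connections of $\beta$ \emph{surplus}. By M.2 and M.3, all connections of a good cone, including its output weight, are covered. Hence at most $C\chi N$ true connections are uncovered, and the number of surplus connections satisfies
\begin{equation}\label{surplus}
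N_1\le|\beta|-r+C\chi N .
\end{equation}

Call a true hidden unit $v$ \emph{sound} if it occurs as a label and no unit labeled $v$ receives a surplus connection. At most $N_1+C\chi N$ true units are not sound. If $v$ is sound, then ($*$) with $t=\kappa$ shows that any unit labeled $v$ receives a designated connection for every parent of $v$. There is therefore exactly one such unit $v'$. Choose $\nu\in\mG$ that moves each $v'$ to the position $v$ and corrects its sign.

Consider a good cone whose hidden units are all sound. If it is intact, $\nu$ leaves its coordinates unchanged. If it lies in a matched block, then each $v'$ is the only unit related to $v$. In that case ($*$) with $t=\kappa_1$, together with M.2, puts its coordinates within $\eta$ of the truth. In both cases, none of its true coordinates is a defect of $\nu\beta$.

So at most $C(N_1+\chi N)$ true coordinates are defects of $\nu\beta$. A true connection that is not a defect is present, so $\nu\beta$ has at most $|\beta|-r+C(N_1+\chi N)$ false connections. By (\ref{surplus}) and the minimality of $N$,
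\[
N\le C_2(|\beta|-r)+C_3\chi N ,
\]
where $C_2,C_3$ depend only on $H$ and $d$. Taking $\chi=1/(2C_3)$ gives (\ref{main}) with $C=2C_2$, a contradiction. \qed

\section{Proofs on Structure Selection}

Functions are identified with their vectors of values at $X_1,\dots,X_n$, and $\|\cdot\|$ is the Euclidean or operator norm. Put $a=\varepsilon/4$. Constants $C'$ may depend on $\tau$, while constants $C$ do not. Statements about the data hold on an event whose probability tends to one. The likelihood ratio is
\[
\Lambda(\beta)=\exp\{\langle\xi,\mu_\beta-\mu^*\rangle-\tfrac12\|\mu_\beta-\mu^*\|^2\}.
\]

\subsection{Posterior Consistency}\label{pc}

This part follows Ghosal, Ghosh and van der Vaart (2000). Let first $\sigma_0=0$. On the networks with structure $\gamma^*$ whose true coordinates and output bias are within $n^{-3}$ of $\beta^*$, we have $\Lambda\ge1/2$. Hence $\int\Lambda\,d\Pi\ge e^{-C'r\ell}$. Since $\E\Lambda=1$, a set whose prior mass is of smaller order than this bound has vanishing posterior mass. The posterior therefore concentrates on $\{|\beta|\le C'r,\ \|\beta\|_\infty\le n\}$.

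For $\sigma_0>0$, write each spike weight as $\sigma_0$ times a standard normal variable. When all slab values and all these normal variables are at most $n$ in absolute value, setting $\sigma_0=0$ changes $\log\Lambda$ by at most $(nK)^{H+5}\sigma_0=o(1)$. The complementary event has prior mass at most $2Ke^{-cn^2}$ and is negligible for both posteriors. The two posteriors of these variables and of $\gamma$ are thus $o(1)$ apart in total variation. We assume $\sigma_0=0$ from now on.

Let $\mathcal P=\{|\beta|\le C'r,\ \|\beta\|_\infty\le n^2\}$. A function $\mu_\beta$ with $\beta\in\mathcal P$ depends on $O(r)$ parameters. These functions therefore have an $n^{-2}$-net in the supremum norm with at most $e^{C'r\ell}$ elements. Applying the Gaussian tail bound and the Dvoretzky--Kiefer--Wolfowitz inequality on the net gives, uniformly in $\beta\in\mathcal P$ and $t\ge1/n$,
\begin{gather}
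\langle\xi,\mu_\beta-\mu^*\rangle\le\tfrac14\|\mu_\beta-\mu^*\|^2+C'r\ell,\label{noise}\\
P\{|\mu_\beta(x)-\mu^*(x)|\ge t\}\le\frac{4\|\mu_\beta-\mu^*\|^2}{nt^2}+o(1).\label{emp}
\end{gather}
By (\ref{noise}), the posterior concentrates on
\[
\mathcal P_0=\{|\beta|\le C'r,\ \|\beta\|_\infty\le n,\ \|\mu_\beta-\mu^*\|^2\le C'r\ell\}.
\]
By (\ref{emp}), Theorem \ref{rigid} applies with $\varpi=n^{-a}$ to every $\beta\in\mathcal P_0$.

\subsection{Stability Away from the Defects}

Fix a set of defects. Call a true input \emph{clean} if no defect is a bias of, or a weight incident with, an input or hidden unit of its block. Let $U$ be the union of the sets $\mathcal B_i$ over clean $i$. Every $\beta\in\mathcal P$ with these defects satisfies
\begin{equation}\label{stab}
\sqrt n\,\|(\beta-\beta^*)_U\|\le C(1+\|\mu_\beta-\mu^*\|).
\end{equation}

To prove this, put $t_i=\|(\beta-\beta^*)_{\mathcal B_i}\|$ and $t=\|(\beta-\beta^*)_U\|$. Blocks have bounded overlap. So there is a set $I$ of clean inputs whose blocks share no input, with $\sum_It_i^2\ge ct^2$. Let $x'$ be obtained from $x$ by resampling the coordinates in $I$. Then
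\[
(\mu_\beta-\mu^*)(x)-(\mu_\beta-\mu^*)(x')=\sum_{i\in I}\big\{(G_i-G_i^*)(x)-(G_i-G_i^*)(x')\big\}.
\]
The summands are independent, centered and bounded by $Ct_i$. Their variances are at least $ct_i^2$ by Lemma \ref{block}(a). The Paley--Zygmund inequality gives $P\{|\mu_\beta-\mu^*|\ge ct\}\ge c$, and (\ref{emp}) gives (\ref{stab}).

When there are no defects, the same computation shows that $\operatorname{Var}(\mu_\theta-\mu^*)\ge c\sum_{e\ne0}(\theta_e-\theta^*_e)^2$. The mean of $\mu_\theta-\mu^*$ is $\theta_0-\theta_0^*$. Hence the Fisher information for $\theta$ is at least $c$ times the identity.

\subsection{Laplace Approximation for the True Structure}

For the true structure, $\mu_\theta=\theta_0+\sum_j(w_{jo}y_j-\E w_{jo}y_j)$. Apart from $\partial_{\theta_0}\mu_\theta=1$, a derivative in $\theta$ vanishes unless its coordinates belong to a common cone. Up to any fixed order there are therefore $O(r)$ nonzero derivatives. Each nonconstant one is a bounded centered function of boundedly many inputs, and each input occurs in boundedly many of them. They split into boundedly many independent families, so by Hoeffding's lemma they form a sub-Gaussian vector with bounded norm. Since $r=o(n)$, their empirical Gram matrix is within $o(1)$ of its expectation in operator norm (Vershynin, 2018, Chapter 4).

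Put $s=\sqrt n(\theta-\theta^*)$, $R_n=n^{1/2-a}$ and $J=\dot\mu/\sqrt n$. For $\|s\|\le R_n$, a Taylor expansion of order $\lceil14/a\rceil$ gives
\begin{equation}\label{taylor}
\mu_\theta-\mu^*=Js+\tilde JV(s).
\end{equation}
The remainder and its derivative are $O(n^{-10})$, and we omit them. The columns of $\tilde J$ are the nonzero higher derivatives divided by $\sqrt n$. The entries of $V$ are the corresponding monomials $\sqrt n(\theta-\theta^*)^\alpha/\alpha!$. The Jacobian $DV$ has boundedly many nonzero entries in each row and column. Thus
\begin{equation}\label{bounds}
\begin{gathered}
cI\preceq J^TJ\preceq CI,\qquad \|\tilde J\|\le C,\qquad \|J^T\xi\|+\|\tilde J^T\xi\|\le R_n,\\
\|DV(s)\|\le Cn^{-1/2}\|s\|_\infty,\qquad \|V(s)\|\le Cn^{-a}\|s\|_\infty .
\end{gathered}
\end{equation}

Define
\[
W(s)=-\langle\xi-Js,\tilde JV(s)\rangle+\tfrac12\|\tilde JV(s)\|^2+\sum_{e\ne0}\theta_e^2/(2\sigma_1^2)
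\]
on the ball $\|s\|\le R_n$, and extend it to $\mR^q$ by radial projection. Differentiating and using (\ref{bounds}) gives
\begin{equation}\label{grad}
\|\nabla W(s)\|\le Cn^{-a}(1+\|s\|_\infty).
\end{equation}

Let $Q=N(\hat s,\Sigma)$, where $\Sigma=(J^TJ)^{-1}$ and $\hat s=\Sigma J^T\xi$. This is the law (\ref{oracle}). Given the design, $\hat s\sim N(0,\Sigma)$, so $\|\hat s\|_\infty\le C\sqrt{\log n}$. It follows that $Q(\|s\|>R_n)\to0$, and that for $0\le t\le c$ and every index set $A$,
\begin{equation}\label{mgf}
\E_Qe^{t\|s\|_\infty^2}\le e^{Ct\log n},\qquad \E_Qe^{t\|s_A\|^2}\le e^{Ct|A|\log n}.
\end{equation}
The Maurey--Pisier inequality states that $\E e^{f-\E f}\le\E e^{\pi^2\|\nabla f\|^2/8}$ for a function of a standard Gaussian vector (Pisier, 1986). Put $\bar W=\E_QW$. With (\ref{grad}), (\ref{mgf}) and Jensen's inequality, we get $\E_Qe^{t(\bar W-W)}\to1$ for $t=1,2$. Hence
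\begin{equation}\label{l2}
e^{\bar W-W}\to1\quad\text{in }L^2(Q).
\end{equation}

It remains to treat the prior density of the output bias. We have $b_o-b_o^*=n^{-1/2}v^Ts+O(\|s\|^2/n)$ for a nonrandom vector $v$ with $\|v\|^2\le Cr$. So this bounded density converges in $Q$-probability to its value $\varphi^*\geq c$ at $b_o^*$. The change from $b_o$ to $\theta_0$ has unit Jacobian.

Let $\mathcal A_0$ be the set of networks with structure $\gamma^*$ and $\|s\|\le R_n$. We have shown that, conditionally on $\mathcal A_0$, the posterior of $s$ is within $o(1)$ of $Q$ in total variation. Moreover,
\begin{equation}\label{Z}
\int_{\mathcal A_0}\Lambda\,d\Pi=(\varphi^*+o(1))Z,\qquad
Z=\frac{\Pi(\gamma=\gamma^*)\,e^{-\bar W+\|\xi\|^2/2}}{(2\pi\sigma_1^2)^{(q-1)/2}\,n^{q/2}}\int e^{-\|\xi-Js\|^2/2}\,ds .
\end{equation}

\subsection{Proof of Theorem \ref{select}}

For $k\ge1$, let $\mathcal A_k$ be the set of $\beta\in\mathcal P_0$ with $r+k$ connections and at most $Ck$ defects, where $C$ is the constant of Theorem \ref{rigid}. We show that
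\begin{equation}\label{goal}
\int_{\mathcal A_k}\Lambda\,d\Pi\le\lambda^ke^{Ck\ell}Z .
\end{equation}
There are at most $e^{Ck\ell}$ choices for the structure and the set of defects, so we may fix both.

\medskip\noindent\emph{Separating the defects.}
Let $\mathcal T$ be the set of top units in the blocks of clean inputs. All but $Ck$ true top units belong to $\mathcal T$. Let $B\subset U$ be the set of true coordinates that occur only in cones of units of $\mathcal T$. Let $A$ be the set of remaining coordinates of $\theta$, so that $|A|\le Ck$.

Given $\beta$, define $\theta$ by $\theta_U=\beta_U$, with all other coordinates equal to those of $\theta^*$, and put $g=\mu_\beta-\mu_\theta$. The units in $\mathcal T$ contribute the same terms to both networks. No false connection leaves their cones, so $\theta_B$ affects no other top unit. Replace $b_o$ by $b_o+\E\sum_{j\in\mathcal T}w_{jo}y_j$, a change of variables with unit Jacobian. Then $\mu_\beta$ is determined by $s_B$ and by a vector $\phi$ of at most $Ck$ other parameters, each of size at most $Cn$. Both $g$ and $s_A$ are $n^C$-Lipschitz functions of $\phi$ alone.

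Consider only those $\phi$ that occur in $\mathcal A_k$. By (\ref{stab}) and (\ref{taylor}), $\|s\|+\|g\|\le C'\sqrt{r\ell}$ on $\mathcal A_k$. Let $s^\circ$ minimize $\|g+Js\|$ over $s_B$, with $s_A$ fixed, and put $\rho=g+Js^\circ$. Then $\|s^\circ\|\le C'\sqrt{r\ell}\le R_n$. The network given by $(\phi,s_B^\circ)$ lies in $\mathcal P$ and has the same defects. Applying (\ref{stab}) to it gives $\|s^\circ\|\le C(1+\|\rho\|+n^{-a}\|s^\circ\|)$. Hence
\begin{equation}\label{small}
\|s^\circ\|+\|g\|\le C(1+\|\rho\|).
\end{equation}
The vector $\rho$ depends only on $\phi$ and the design. A net in $\phi$ and a Gaussian union bound give, simultaneously for all $k$, all structures and defect sets, and all $\phi$,
\begin{equation}\label{gain}
\langle\xi,\rho\rangle\le\|\rho\|^2/4+Ck\ell .
\end{equation}

\medskip\noindent\emph{Integrating.}
The volume of the range of $\phi$, its prior density, and the factors of $Z$ that belong to $A$ contribute at most $e^{Ck\ell}$. Coordinates that do not affect $\mu_\beta$ contribute at most one. Since $|\langle g,\tilde JV(s)\rangle|\le Cn^{-a}\|g\|\|s\|_\infty$, the integral is at most $\lambda^ke^{Ck\ell}Z\sup_\phi I(\phi)$, where
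\[
I(\phi)=\frac{\int e^{-\|\xi-g-Js\|^2/2+T(s)}\,ds_B}{\int e^{-\|\xi-Js\|^2/2}\,ds},\qquad
T(s)=\bar W-W(s)+Cn^{-a}\|g\|\|s\|_\infty .
\]
In the numerator write $s=s^\circ+v$, with $v_A=0$. Since $\rho\perp Jv$,
\[
I(\phi)=e^{\langle\xi,\rho\rangle-\|\rho\|^2/2}\;q_A(0)\;\E\, e^{T(s^\circ+v)} .
\]
Here $q_A\le C^k$ is the density of $s_A$ under $Q$, and $v$ has the law $Q$ conditioned on $s_A=0$. This law is realized by $v=s-\Sigma_{\cdot A}\Sigma_{AA}^{-1}s_A$ with $s\sim Q$.

By (\ref{small}), $\|s^\circ+v-s\|\le C(1+\|\rho\|+\|s_A\|)$. Together with (\ref{grad}), this gives
\[
T(s^\circ+v)\le\bar W-W(s)+Cn^{-a}\big(1+\|\rho\|^2+\|s_A\|^2+\|s\|_\infty^2\big).
\]
H\"older's inequality with (\ref{mgf}) and (\ref{l2}) bounds the expectation by $\exp(Cn^{-a}\|\rho\|^2+Ck\ell)$. By (\ref{gain}), $I(\phi)\le e^{Ck\ell}$, which proves (\ref{goal}).

\medskip\noindent\emph{Summing over symmetries.}
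For large $\tau$, (\ref{Z}) and (\ref{goal}) give
\[
\sum_{k\ge1}\Pi(\mathcal A_k\mid D_n)=o\big(\Pi(\mathcal A_0\mid D_n)\big).
\]
A network in $\mathcal P_0$ without defects lies in $\mathcal A_0$, by (\ref{stab}) and the linearity of $\mu_\theta$ in $\theta_0$. Theorem \ref{rigid} therefore gives $\mathcal P_0\subset\bigcup_{k\ge0}\mG\mathcal A_k$.

Let $\mG_0$ be the subgroup that fixes each true unit and its sign. Each $\mathcal A_k$ is invariant under $\mG_0$, so it has at most $[\mG:\mG_0]$ images under $\mG$. By A.2.2, A.2.3 and induction over the layers, a symmetry that maps one point of $\mathcal A_0$ into $\mathcal A_0$ belongs to $\mG_0$. So $\mathcal A_0$ has exactly $[\mG:\mG_0]$ images, and they are disjoint. The posterior is invariant under $\mG$, and hence $\Pi(\mG\mathcal A_0\mid D_n)\to1$. This proves (i). Part (ii) follows from the Gaussian approximation on $\mathcal A_0$. \qed

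\subsection{Proof of Theorem \ref{fail}}

As in Section \ref{pc}, we may take $\sigma_0=0$ and restrict to networks with at most $C'r$ active coordinates, each at most $n$ in absolute value. Since $L_{h-1}\ge n$, some unit $u$ of layer $h-1$ has no active weight or bias. Let $\mathcal E_u$ be the set of such networks that have at least $m$ active biases in layer $h$.

Take $\beta\in\mathcal E_u$, a subset $S$ of these biases, and $b\in[2\log n,2\log n+1]$. Activate $b_u=b$. For each $v\in S$, deactivate $b_v$ and activate $w_{uv}=b_v/\tanh b$. The function $\mu_\beta$ does not change, and the new network determines $(\beta,S,b)$. Including the Jacobian, the prior mass is multiplied by at least
\[
\lambda\,e^{-C\log^2n}\exp\Big\{-\frac{\sum_{v\in S}b_v^2}{2\sigma_1^2\sinh^2b}\Big\}\,db\ \ge\ \tfrac12\lambda\,e^{-C\log^2n}\,db .
\]
There are at least $2^m$ choices of $S$, and the images have total posterior mass at most one. Hence $\Pi(\mathcal E_u\mid D_n)\le2^{1-m}\lambda^{-1}e^{C\log^2n}$. Summing over the at most $K$ units $u$ completes the proof. \qed

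\section{Proof of Theorem \ref{alg}}

(i) By the bounded differences inequality, $Y_1-Y_2$ is sub-Gaussian with variance proxy $Cr$. Each $\hat c_\alpha$ is unbiased for $\E\mu^*P_\alpha$, and there are at most $(p+1)^{M_1}$ of them. So all errors are at most $C\sqrt{r\log(np)/n}$, which is a small constant.

By Lemma \ref{block}(b), step (ii) finds every block up to symmetry, with parameter errors at most $\eta$. Suppose that the lower layers have been merged correctly. Two copies of one true unit then agree within $2\eta$ up to sign. Copies of distinct units differ by at least $\delta-2\eta>2\eta$. Step (iii) is therefore correct by induction. The searches have size $p^{O(1)}$.

(ii) Align the output of step (iii) with $\beta^*$. Each $y_j^*$ is analytic and bounded in a fixed complex neighborhood of its cube. So the regressors in step (iv) approximate $\mu^*$ uniformly within $n^{-10}$. They are orthonormal, there are $r(\log n)^{O(1)}$ of them, and each is bounded by $(\log n)^{O(1)}$. By the matrix Chernoff inequality, their empirical Gram matrix is at least $I/2$. Hence all coefficients are estimated within $C\sqrt{\log n/n}$. By Lemma \ref{block}(a), $\tilde s=\sqrt n(\tilde\theta-\theta^*)$ satisfies $\|\tilde s\|_\infty\le C\sqrt{\log n}$, and so $\|\tilde s\|\le R_n$.

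Put $J_1=J+\tilde JDV(\tilde s)$. By (\ref{taylor}), step (v) draws $s$ from the Gaussian law with precision $J_1^TJ_1$ and mean
\[
(J_1^TJ_1)^{-1}J_1^T\big\{\xi+\tilde J\big(DV(\tilde s)\tilde s-V(\tilde s)\big)\big\}.
\]
By (\ref{bounds}), this mean is within $Cn^{-a}\sqrt{\log n}$ of $\hat s$. The precision is within $C\sqrt{r\log n/n}$ of $J^TJ$ in Frobenius norm. The Kullback--Leibler divergence from $Q$ therefore tends to zero, and Theorem \ref{select} gives the result. All searches, and the integrals needed to convert $\theta_0$ to $b_o$, have bounded dimension and take polynomial time at polynomial accuracy. \qed

\section{Mathematical Facts of tanh Networks}

\subsection{Poles}

Let $\Bbbk$ be a real closed field, and let $\mathfrak m$ be the maximal ideal of $\Bbbk[[x]]$, where $x=(x_1,\dots,x_m)$. Inside the fraction field of $\Bbbk[[x]]$, define
\[
F_{-1}=\Bbbk,\qquad F_0=\Bbbk(x),\qquad F_h=F_{h-1}(e^z:z\in F_{h-1}\cap\mathfrak m)\quad(h\geq1).
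\]
These fields are closed under the derivations $\partial_i$. For $h\ge1$, the group
\[
E_h=\{ce^z:\ c\in\Bbbk,\ c>0,\ z\in F_{h-1}\cap\mathfrak m\}
\]
is divisible and torsion-free, hence a vector space over $\mathbb Q$. For $g\in E_h$ put
\[
\mathcal R_g=F_{h-1}[g,g^{-1},(1+g)^{-1}]=\mathcal R_{1/g}.
\]
This ring is also closed under the $\partial_i$. If $g$ is transcendental over $F_{h-1}$, we say that $\phi\in\mathcal R_g$ \emph{has a pole} if it has one at $g=-1$ as a rational function of $g$.

\begin{lemma}\label{pole}
\begin{itemize}
\item[(a)] If $h\ge2$ and $ce^z\in E_h$ is algebraic over $F_{h-1}$, then $z\in F_{h-2}$.
\item[(b)] Let $g_l\in E_h$ be finitely many elements, distinct up to inversion. Let $\phi_l\in\mathcal R_{g_l}$ satisfy $\sum_l\phi_l\in F_{h-1}$. Then no $\phi_l$ with transcendental $g_l$ has a pole.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use the theorem of Ax (1971): if $z_1,\dots,z_t\in\mathfrak m$ are linearly independent over $\mathbb Q$, then $\Bbbk(z_1,\dots,z_t,e^{z_1},\dots,e^{z_t})$ has transcendence degree at least $t+\operatorname{rank}(\partial_iz_l)$ over $\Bbbk$.

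Collect the exponents needed to write $z$ and the minimal polynomial of $e^z$, then those needed to write these exponents, and so on. This gives a finite-dimensional $\mathbb Q$-space $L\subset F_{h-2}\cap\mathfrak m$, which we take to contain $x_1,\dots,x_m$. We have $L\cup\{z\}\subset\Bbbk(x,e^L)$, and $e^z$ is algebraic over this field. Its transcendence degree is at most $m+\dim L$. If $z\notin L$, Ax's theorem gives at least $\dim L+1+m$. Hence $z\in L$.

(b) Write $F=F_{h-1}$. Elements of $E_h$ are algebraically independent over $F$ unless some nontrivial monomial in them lies in $F$ (Kolchin, 1968). Indeed, take a relation with the fewest terms and divide by one of them. Differentiating gives a shorter relation, so every term is constant.

Suppose that some $\phi_l$ has a pole. Among the $g_{l'}$ that are rational powers of $g_l$ and whose terms have a pole, let $g$ have the exponent of largest absolute value. In the $\mathbb Q$-span of all the $g_{l'}$, the elements algebraic over $F$ form a subspace $L_0$. Choose a basis $X_1=g^{1/N},X_2,\dots,X_t$ of a complement, so that every $g_{l'}$ has the form $\alpha X_1^{n_1}\cdots X_t^{n_t}$ with $\alpha\in L_0$ and integer exponents. The $X$'s are algebraically independent over the algebraic closure of $F$.

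Let $\zeta$ be a primitive $2N$th root of unity. The term belonging to $g$ has a pole along $X_1=\zeta$. Another term can have a pole there only if $n_2=\dots=n_t=0$ and $\alpha\zeta^{n_1}=-1$. Then $\alpha$ is a root of unity in a torsion-free group, so $\alpha=1$. Consequently $n_1$ is an odd multiple of $N$, and maximality gives $n_1=\pm N$. This contradicts distinctness up to inversion. So the pole does not cancel, contrary to $\sum\phi_l\in F$.
\end{proof}

\subsection{Proofs of Lemmas \ref{jet} and \ref{block}}

A \emph{formal network} over $\Bbbk$ is given by weights in $\Bbbk$ and a number $c_v>0$ for each hidden unit. Its inputs are $y_i=x_i+\text{constant}$, and
\[
\tilde z_v=\sum_uw_{uv}(y_u-y_u(0)),\qquad g_v=c_ve^{2\tilde z_v},\qquad y_v=\frac{g_v-1}{g_v+1}.
\]
The Taylor expansion of a real network at $x^0$ is of this form, with $c_v=e^{2z_v(x^0)}$. In layer $h$ we have $g_v\in E_h$. If $g_v$ is transcendental, then $y_v$ has a simple pole and $1-y_v^2$ has a double pole.

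Call the network \emph{reduced} if each hidden unit has a parent, and no two units of a layer satisfy $(c_v,w_{\cdot v})=(c_{v'},w_{\cdot v'})$ or $(c_v,w_{\cdot v})=(1/c_{v'},-w_{\cdot v'})$. A reduced network has the following properties in each hidden layer $h$.
\begin{itemize}
\item[R.1] The $g_v$ are transcendental over $F_{h-1}$ and distinct up to inversion.
\item[R.2] The $y_v$ are linearly independent over $\Bbbk$ modulo $F_{h-1}$.
\item[R.3] $\partial_i\tilde z_v\ne0$ whenever the input $i$ is an ancestor of $v$.
\end{itemize}
We prove these by induction, noting that R.2 also holds in layer $0$. By R.2 in the preceding layer, the $g_v$ are distinct up to inversion and $\tilde z_v\notin F_{h-2}$. Lemma \ref{pole}(a) then gives R.1; for $h=1$, the exponential of a nonzero linear form is transcendental. Lemma \ref{pole}(b) gives R.2. Property R.3 is clear for $h=1$. For $h\geq2$, apply Lemma \ref{pole}(b) to $\partial_i\tilde z_v=\sum_uw_{uv}(1-y_u^2)\partial_i\tilde z_u$.

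\begin{proof}[Proof of Lemma \ref{jet}]
The nodes and their ancestors form a reduced network of bounded size. There are finitely many possible graphs. For each, the parameters and the point $x$ range over a compact set. At every point of this set, R.2 gives linear independence of the derivatives up to some finite order. This is an open condition, so compactness yields $M_0$ and the constant.
\end{proof}

Lemma \ref{block} is a variant, for a single partial derivative, of the theorems of Grohs and Tr\"odler (2026) and of Vla\v{c}i\'c and B\"olcskei (2021).

\begin{proof}[Proof of Lemma \ref{block}]
Up to relabeling, the blocks form a compact family. Also, all coefficients of a smooth function $G$ with $\alpha_i\ge1$ vanish only if $\partial_iG=0$. By compactness and Taylor's theorem, it suffices to prove two exact statements.

For (a), let dots denote derivatives along a direction $\dot\theta$ in $\mathcal B_i$. We show that $\partial_i\dot G_i=0$ implies $\dot\theta=0$. We have
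\[
\dot G_i=\sum_j\{\dot w_{jo}y_j+w_{jo}(1-y_j^2)\dot z_j\},\qquad \dot z_j\in F_{H-1}.
\]
By R.3, the $\partial_i$-derivative of the $j$th term has a triple pole unless $\dot z_j=0$. It then has a double pole unless $\dot w_{jo}=0$. So both vanish, by R.1 and Lemma \ref{pole}(b). Next, the identity
\[
0=\dot z_v=\dot b_v+\sum_u\{\dot w_{uv}y_u+w_{uv}(1-y_u^2)\dot z_u\}
\]
gives in the same way $\dot z_u=\dot w_{uv}=0$ for all parents $u$, and then $\dot b_v=0$. We descend to the first layer, where $\dot z_v$ is affine, and obtain $\dot\theta=0$.

For (b), we show that two blocks with the same $\partial_iG_i$ agree up to symmetry. Comparing double poles pairs their top units, with $g_{j'}=g_j^{\pm1}$ and $w_{j'o}=\pm w_{jo}$. Comparing simple poles in $\tilde z_{j'}=\pm\tilde z_j$ pairs the parents and their weights, and so on down to the inputs. The biases agree because the $c_v$ do.
\end{proof}

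\subsection{Proof of Lemma \ref{local}}

Suppose that there is a counterexample for every $M$. After relabeling and passing to a subsequence, the graphs are fixed. Taking a nonprincipal ultraproduct gives two formal networks, the block and the local model, over a real closed field ${}^*\mR$. The elements $M$ and $R$ are now infinite.

Let $\mathcal O$ be the convex valuation ring of elements bounded by a finite power of $R$. Let $\Bbbk$ be its residue field, which is real closed, and let $\Gamma$ be its value group. By hypothesis, every Taylor coefficient of every $\tilde z_v$ lies in $\mathcal O$. Every Taylor coefficient of $\partial_i(G_i^*-\Psi)$ lies in the maximal ideal of $\mathcal O$.

By Kaplansky (1942), ${}^*\mR$ embeds as a valued field in the field $\Bbbk((t^\Gamma))$ of series with well-ordered support. The embedding preserves squares, and hence order. We use the lemma of Neumann (1949): a series of positive order may be substituted into any formal power series, and each coefficient of the result is a finite sum.

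\medskip\noindent\emph{Expansion of the units.}
We show by induction that, in both networks, each $y_v$ in layer $h$ is a series in $t$ with well-ordered support and coefficients in $F_h\cap\Bbbk[[x]]$. This is clear for inputs. For a hidden unit, $\tilde z_v$ is then such a series with coefficients in $F_{h-1}\cap\mathfrak m$. It has no negative powers of $t$, although individual weights may have them. Let $\bar z_v$ be its coefficient of $t^0$. Then
\[
g_v=c_ve^{2\bar z_v}(1+\epsilon_v),
\]
where $\epsilon_v$ has positive order and coefficients in $F_{h-1}$. There are two cases.

If $c_v$ has order zero, with residue $\bar c_v$, call $v$ \emph{regular} and put $\bar g_v=\bar c_ve^{2\bar z_v}$. Expanding $(1+g_v)^{-1}$ around $(1+\bar g_v)^{-1}$ shows that all coefficients of $y_v$ lie in $\mathcal R_{\bar g_v}$. There are no negative powers, and the coefficient of $t^0$ is $\bar y_v=(\bar g_v-1)/(\bar g_v+1)$.

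Otherwise put $\bar g_v=e^{2\bar z_v}$, and expand $y_v$ as a geometric series in $g_v$ or $g_v^{-1}$. All its coefficients are Laurent polynomials in $\bar g_v$ over $F_{h-1}$. They lie in $\mathcal R_{\bar g_v}$, and neither they nor their derivatives have a pole. This completes the induction.

By A.2, the units of the block are regular, and their residues form a reduced network over $\Bbbk$. So R.1--R.3 hold for it.

\medskip\noindent\emph{The relation.}
Define $v'\sim v$ if $v'$ is regular and $\bar g_{v'}=\bar g_v^{\pm1}$, and relate each input to itself. Then $y_{v'}\mp y_v^*$ has positive order, so its Taylor coefficients are infinitesimal. This gives M.1.

For each $\gamma\le0$ in $\Gamma$, the coefficient of $t^\gamma$ in $\partial_i(G_i^*-\Psi)$ is zero. Each top unit contributes to it an element of the corresponding ring $\mathcal R_{\bar g}$, and the lower layers contribute an element of $F_{H-1}$. For $\gamma=0$, a true top unit $j$ contributes $\bar w_{jo}(1-\bar y_j^2)\partial_i\bar z_j$, which has a pole by R.3. By R.1 and Lemma \ref{pole}(b), this pole must be canceled by units $j'\sim j$ with $a_{j'}\ne0$.

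Suppose that only one unit $j'$ is related to $j$. If $a_{j'}$ had order $\gamma<0$, the coefficient of $t^\gamma$ would contain a pole that nothing cancels. So $a_{j'}\in\mathcal O$, and the case $\gamma=0$ gives $\pm\bar a_{j'}=\bar w_{jo}$. This proves M.2.

Finally, let $v'\sim v$ in layer $h$, so that $\bar z_{v'}=\pm\bar z_v$. For $h=1$, comparing the two linear forms gives M.3. For $h\ge2$, the left side is a sum of elements of $\mathcal R_{\bar g_{u'}}$ over the parents $u'$ of $v'$. The right side is $\pm\sum_u\bar w_{uv}\bar y_u$ plus a constant. By Lemma \ref{pole}(b), the pole of each $\bar y_u$ is canceled by a regular parent $u'$ with $\bar g_{u'}=\bar g_u^{\pm1}$. This proves M.3.

For a given relation, M.1--M.3 are finitely many polynomial conditions on the weights and Taylor coefficients. By \L o\'s's theorem they hold for one of the counterexamples, a contradiction. \qed

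\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Arora, S., Bhaskara, A., Ge, R. and Ma, T. (2014). Provable bounds for learning some deep representations. \emph{ICML}.
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. Math.} 93.
\item Babai, L., Nisan, N. and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.} 45.
\item Benjamini, I., Lyons, R. and Schramm, O. (2015). Unimodular random trees. \emph{Ergodic Theory Dynam. Systems} 35.
\item B\"olcskei, H., Grohs, P., Kutyniok, G. and Petersen, P. (2019). Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.} 1.
\item Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43.
\item Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. \emph{NeurIPS}.
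\item Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.} 10.
\item Fridovich-Keil, S. and Pilanci, M. (2025). A recovery guarantee for sparse neural networks. arXiv:2509.20323.
\item Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.
\item Grohs, P. and Tr\"odler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
\item Kaplansky, I. (1942). Maximal fields with valuations. \emph{Duke Math. J.} 9.
\item Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv preprint.
\item Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90.
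\item Neumann, B. H. (1949). On ordered division rings. \emph{Trans. Amer. Math. Soc.} 66.
\item Petersen, P., Raslan, M. and Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.
\item Polson, N. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{NeurIPS}.
\item Sedghi, H. and Anandkumar, A. (2014). Provable methods for training neural networks with sparse connectivity. arXiv:1412.2693.
\item Sun, Y., Song, Q. and Liang, F. (2021). Consistent sparse deep learning: theory and computation. arXiv:2102.13229.
\item Sun, Y., Xiong, W. and Liang, F. (2021). Sparse deep learning: a new framework immune to local traps and miscalibration. \emph{NeurIPS}.
\item Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5.
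\item Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity. \emph{MFCS}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vla\v{c}i\'c, V. and B\"olcskei, H. (2021). Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.
\item Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834.
\end{list}

\end{document}
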